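\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Test}{\mathsf{Test}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Optimal Distortion of Pairwise Distances\\ under Heterogeneous Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A personalization system compares each user with many others, and under differential privacy every comparison has a cost. Heterogeneous differential privacy, due to Alaggan, Gambs and Kermarrec, lets users choose a privacy weight for each of their items, but their mechanism protects one comparison at a time. In this paper, we determine how accurately the distances between all $N$ users can be published under a single privacy budget, when the metric on profiles is arbitrary. For unit sensitivity, unit weights and an approximation factor strictly between $2k-1$ and $2k+1$, the optimal additive error is $g_k(N)/\eps$ up to a factor $O(\log^2 N)$. Here $g_k(N)\le N^{1/k}$ is the largest number of edges per vertex in a graph of girth greater than $2k$, the quantity in Erd\H{o}s's girth conjecture. The previous bound for general metrics was linear in $N$. The characterization extends to every privacy vector. Our mechanism also hides the weights, and its error bound for a pair of users does not depend on the privacy choices of anybody else. Finally, we turn to semantic clustering. The nearest neighbors of all users can be published, within any factor above $2$, with the additive error that a single user's list already requires for factors below $3$. Below the factor $2$, the error must be linear in $N$.
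\end{abstract}

\section{Introduction}

Recommendation and personalization rely on knowing which users resemble each other. This knowledge is computed from personal profiles, and users do not attach the same sensitivity to all the items of these profiles. Alaggan, Gambs and Kermarrec \cite{AGK15} introduced \emph{heterogeneous differential privacy} (HDP) for this situation. Their Stretching Mechanism releases the similarity of two profiles while respecting a separate, hidden weight for each item. They applied it to \emph{semantic clustering}, in which every user looks for her closest neighbors. Their experiments suggested that users with strict privacy requirements do little harm to the others.

The guarantee of that mechanism concerns one comparison, whereas clustering needs many. If each of $N$ users is compared with all the others, composition multiplies the noise by $N-1$. For Euclidean distances this loss can be avoided, because each user can publish a noisy sketch once and for all \cite{KKMM13,Sta21}. However, profiles may also be sequences, distributions or graphs, whose natural metrics do not embed in Euclidean space with bounded distortion. For a general metric, we know of no earlier bound under pure differential privacy that is sublinear in $N$ and independent of the size of the profiles, even when all the weights are equal.

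In this paper, we determine the cost of publishing all the distances up to logarithmic factors. Suppose for the moment that every weight is $1$ and that one item changes a distance by at most $1$. We seek estimates between $d-\beta$ and $\alpha d+\beta$ for all distances $d$ at once. We prove that, for $2k-1<\alpha<2k+1$ and long enough profiles, the optimal additive error over general metrics is
\[
\beta=\widetilde\Theta\bigl(g_k(N)/\eps\bigr),
\]
in which $N g_k(N)$ is the maximum number of edges of a graph on $N$ vertices with no cycle of length at most $2k$. This statement is unconditional. With the known bounds on $g_k$, it gives the following values, up to powers of $\log N$.
\begin{center}
\begin{tabular}{l|ccccc}
factor $\alpha$ & $(1,3)$ & $(3,5)$ & $(5,7)$ & $(2k-1,2k+1)$ & $O(\log N)$\\ \hline
error $\eps\beta$ & $N$ & $N^{1/2}$ & $N^{1/3}$ & at most $N^{1/k}$ & at most $1$
\end{tabular}
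\end{center}
For a general privacy vector, the optimal error is instead the largest number of items whose weights add up to at most $g_k(N)/\eps$. When users have different privacy vectors, our error bound for a pair involves only the two users concerned. This gives a rigorous counterpart to the experimental observation of \cite{AGK15}. For semantic clustering with $m$ neighbors per user, we obtain the factor $2+\gamma$ with additive error $O(m\log N/\eps)$, and we prove that both the factor and the error are optimal.

It is classical that $O(g_k(N))$ distances per user suffice, \emph{on average}, to approximate a metric within the factor $2k-1$ \cite{ADDJS93,TZ05}. The obstacle is that privacy is owed to each user. A user who is close to many others may appear in almost all the recorded distances. She cannot even be consulted to identify these others as a group, since the group would reveal her profile. Our \emph{Relay Mechanism} therefore searches blindly for groups that \emph{could} surround such a user, and connects each group to an artificial vertex. The search runs through a huge number of candidates. We design a noisy test for which all the failures together have a one-time cost, and a success costs each member one unit, whatever the size of the group. A girth argument then shows that few successes per user are enough.

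Section~\ref{sec:background} recalls the necessary background. Section~\ref{sec:main} describes the Relay Mechanism and establishes its optimality, and Section~\ref{sec:clustering} deals with semantic clustering. We review earlier work in Section~\ref{sec:related} and discuss the limitations of our results in Section~\ref{sec:conclusion}. The proofs are collected in the appendix.

\section{Background}
\label{sec:background}

This section fixes the privacy model (Section~\ref{sec:hdp}) and the notions from extremal graph theory that we use (Section~\ref{sec:prelim}).

\subsection{Heterogeneous Differential Privacy}
\label{sec:hdp}

There are $N\ge4$ users. User $u$ holds a \emph{profile} $x^u$ in a domain $D\subseteq\mathbb R^n$ and a \emph{privacy vector} $v^u\in[0,1]^n$. A smaller weight $v^u_i$ asks for a stronger protection of item $i$. An \emph{input} $X$ consists of all the profiles and all the privacy vectors. We assume that $0<\eps\le1$.

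\begin{definition}[Neighboring inputs]
Two inputs are \emph{$c$-neighbors at $u$} if either (a) they differ only in one item $x^u_i$, and $c=v^u_i$, or (b) they differ only in one weight $v^u_i$, whose two values differ by $c$.
\end{definition}

\begin{definition}[HDP and hidden weights]
A mechanism $\M$ is \emph{$\eps$-HDP} \cite{AGK15} if
\begin{equation}\label{eq:hdp}
\Pr[\M(X)\in E]\le e^{\eps c}\,\Pr[\M(X')\in E]
\end{equation}
for all events $E$ and all $c$-neighbors $X,X'$ of type (a). It \emph{hides the weights} if \eqref{eq:hdp} holds for all $c$-neighbors of type (b).
\end{definition}

The second requirement is stronger than the one in \cite{AGK15}, which allows the factor $e^\eps$ for any change of a weight. Together, the two requirements imply that replacing a pair $(x_i,v_i)$ with $(x_i',v_i')$ costs at most $\eps\max(v_i,v_i')$, since the item can be changed while it has the smaller weight. They apply to the entire published output, even if all the other profiles are known.

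Profiles are compared through a public pseudometric $d$ on $D$, bounded by a public number $d_{\max}$. We say that $d$ has \emph{unit sensitivity} if $d(x,y)$ is at most the number of items on which $x$ and $y$ differ. We assume this only where it is stated.

\subsection{Preliminaries}
\label{sec:prelim}

\begin{definition}[Girth density]
For an integer $k\ge1$, let $g_k(N)$ be the maximum of $|E|/N$ over the simple graphs on $N$ vertices, with edge set $E$, that have no cycle of length at most $2k$.
\end{definition}

A path shows that $g_k(N)\ge(N-1)/N$, and it is known that $g_k(N)\le N^{1/k}$ \cite{AHL02}. For fixed $k$, we have $g_k(N)=\Omega(N^{2/(3k)})$ \cite{LUW95}. The girth conjecture of Erd\H{o}s \cite{Erd64} states that $g_k(N)=\Theta(N^{1/k})$, which is known for $k\in\{1,2,3,5\}$ (see \cite{Ben66,TZ05}).

\begin{lemma}[Density on up to $2N$ vertices]\label{lem:girth}
Let $\Delta=\lceil3g_k(N)\rceil$. A simple graph on $N'\le2N$ vertices with no cycle of length at most $2k$ has at most $\Delta N'$ edges.
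\end{lemma}
\begin{proof}In Appendix~\ref{app:basic}.\end{proof}

This is the only property of $\Delta$ that we need. Since $g_k(N)$ is not known exactly, an implementation can use any upper bound in its place, such as $N^{1/k}$.

\section{Releasing All Pairwise Distances}
\label{sec:main}

We first define the quantities that measure the error (Section~\ref{sec:defs}). We then construct the Relay Mechanism (Section~\ref{sec:relay}) and give the matching lower bound (Section~\ref{sec:lower}).

\subsection{Definitions}
\label{sec:defs}

\begin{definition}[Privacy radius]
For $s\ge0$, let
\[
B_u(s)=\Bigl\{y\in D:\sum_{i:\,y_i\ne x^u_i}v^u_i\le s\Bigr\},\qquad
\omega_u(s)=\sup_{y\in B_u(s)}d(x^u,y).
\]
The \emph{privacy radius} of user $u$ at level $L$ is $a_u(L)=\E[\omega_u(S)]$, in which $S$ is an exponential random variable of mean $L$.
\end{definition}

In other words, $a_u(L)$ measures how far the profile of $u$ can move when items of total weight about $L$ are modified. It depends only on $x^u$ and $v^u$. Under unit sensitivity, it is controlled by the count
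\[
\nu_v(s)=\max\Bigl\{|I|: I\subseteq\{1,\dots,n\},\ \sum_{i\in I}v_i\le s\Bigr\}.
\]
For instance, $\nu_v(s)=\min(n,\lfloor s\rfloor)$ when all the weights are $1$.

\begin{lemma}[Growth of the count]\label{lem:nu}
If $s\ge1$ and $\lambda\ge1$, then $\nu_v(\lambda s)\le2\lambda\,\nu_v(s)$. If $d$ has unit sensitivity and $L\ge1$, then $a_u(L)\le3\nu_{v^u}(L)$.
\end{lemma}
\begin{proof}In Appendix~\ref{app:basic}.\end{proof}

\subsection{The Relay Mechanism}
\label{sec:relay}

The mechanism takes an accuracy parameter $\gamma\in(0,1]$, a failure probability $\delta\in(0,1/2]$ and a resolution $\zeta>0$. The resolution may be arbitrarily small, at a cost in running time only. We set
\begin{equation}\label{eq:params}
\eta=\frac{\gamma}{40},\qquad
\ell=2\ln\frac{12N^4}{\eta\delta},\qquad
p=9N^3e^{-\ell},\qquad
L=\frac{60\,\Lambda\,\ell}{\eta^2\eps}.
\end{equation}
The integer $\Lambda\ge1$, called the \emph{load}, is public and is specified later. Note that $\sqrt p\le\eta\delta/(4N^2)$.

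The mechanism first replaces the profiles with a metric $\rho$ on the users. For each scale $r$ in a geometric sequence, it then uses noisy tests to build a public graph in which users at distance at most $r$ are joined by a short path. The estimates are read from these graphs.

\subsubsection{Blurring the Metric}

For distinct users $u$ and $w$, define
\begin{equation}\label{eq:rho}
\Phi_{uw}(s,s')=\sup_{y\in B_u(s),\ y'\in B_w(s')}d(y,y'),\qquad
\rho(u,w)=\zeta+\E[\Phi_{uw}(S,S')],
\end{equation}
in which $S$ and $S'$ are independent exponential variables of mean $L$. We put $\rho(u,u)=0$. The other values of $\rho$ lie in $[\zeta,r_0]$, with $r_0=d_{\max}+\zeta$. The function $\rho$ is determined by the input and is not published.

\begin{definition}[Close metrics]
Two metrics $\rho,\rho'$ on the users are \emph{$c$-close at $u$} if they agree on the pairs that do not contain $u$, and there is a number $A>0$ such that, for all $w\ne u$,
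\[
\min\{\rho(u,w),\rho'(u,w)\}\ge A\qquad\text{and}\qquad|\rho(u,w)-\rho'(u,w)|\le3cA/L.
\]
\end{definition}

\begin{lemma}[Stability of the blurred metric]\label{lem:blur}
The function $\rho$ is a metric, and for all $u\ne w$,
\[
d(x^u,x^w)\le\rho(u,w)\le d(x^u,x^w)+a_u(L)+a_w(L)+\zeta.
\]
If two inputs are $c$-neighbors at $u$, then their metrics are $c$-close at $u$.
\end{lemma}
\begin{proof}In Appendix~\ref{app:blur}.\end{proof}

Thus a user with strict requirements simply appears to be far from everybody. From now on, the mechanism reads only $\rho$ and treats all the users alike.

\subsubsection{Testing a Group of Users}

Fix a scale $r>0$. Let $\sigma=\eta r$, $b=\sigma/\ell$, $R=r+10\sigma$ and $\rho_r=\min(\rho,3r)$. Once for this scale, each user $u$ draws two secret Laplace variables of scale $b$: an \emph{offset} $\theta_u$ centered at $\sigma$, and a \emph{cutoff} $\kappa_u$ centered at $2\sigma$. All the random variables drawn by the mechanism are independent.

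\begin{definition}[Group test]
Let $Q$ be a set of at least two users and let $T\in\{r,2R\}$. In $\Test(Q,T)$, each $q\in Q$ draws a fresh exponential variable $h_q$ of mean $b$. The test \emph{passes} if
\begin{equation}\label{eq:test}
\rho_r(q,q')\le T+(\theta_q+h_q)+(\theta_{q'}+h_{q'})\qquad\text{for all distinct }q,q'\in Q.
\end{equation}
It then outputs $Q^*=\{q\in Q:h_q\le\kappa_q\}$. Otherwise it outputs $\bot$.
\end{definition}

When very many groups are tested, some will pass only because a few members drew an unusually large noise. The cutoffs remove these members from the output.

A \emph{procedure of load $\Lambda$} is a deterministic rule that chooses each test from the outputs of the previous ones. Whatever these outputs are, it must test each set at most $N$ times, and each user must belong to the set $Q$ of at most $\Lambda$ passed tests. Its \emph{transcript} is the sequence of outputs.

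\begin{lemma}[Privacy and accuracy of group tests]\label{lem:test}
Consider a procedure of load $\Lambda$ at scale $r$.
\begin{enumerate}
\item Suppose that $\rho_r$ and $\rho'_r$ agree on the pairs that do not contain $u$, and differ by at most $\tau$ on the others. Then the probabilities of any transcript under $\rho$ and under $\rho'$ are within a factor $\exp(5\Lambda\tau/b)$.
\item There is an event of probability at least $1-p$, determined by the noise of this scale, on which every test satisfies the following. If $Q$ has $\rho$-diameter at most $T$, the test passes. If the test passes, then $|Q^*|>|Q|/2$ and $Q^*$ has $\rho$-diameter at most $T+10\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}In Appendix~\ref{app:test}.\end{proof}

We call the scale \emph{good} when this event occurs. At a good scale, a passed test on a pair has $Q^*=Q$.

\subsubsection{Constructing the Graph}

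The construction has a group size $t$ and a path length $K$. The \emph{group version} uses $(t,K)=(4\Delta,2k-1)$, and the \emph{pair version} uses $(t,K)=(2,4k-1)$. Let $J=\lceil\log_2N\rceil$. The graph $H$ initially consists of the users, with no edge, and $d_H$ denotes the number of edges of a shortest path in the current graph. Sets are always enumerated in a fixed public order.

\begin{description}
\item[Phase 1.] Let $U_1$ be the set of all users. In round $i=1,\dots,J$, enumerate the sets $Q\subseteq U_i$ of size $t$. Skip $Q$ if one of its members already belongs to $8\Delta$ passed tests of this round, or if two of its members satisfy $d_H(q,q')\le K-1$. Otherwise run $\Test(Q,2R)$. If it passes, add to $H$ a new vertex, called a \emph{relay}, adjacent to the members of $Q^*$. At the end of the round, let $U_{i+1}$ be the set of users who belong to $8\Delta$ passed tests of the round.
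\item[Phase 2.] Enumerate the pairs of users $\{u,w\}$. Skip the pair if $d_H(u,w)\le K$, or if $u$ or $w$ already belongs to $tJ$ passed tests of this phase. Otherwise run $\Test(\{u,w\},r)$, and add the edge $uw$ if it passes.
\end{description}

This procedure has load $\Lambda=12\Delta J$, because $t\le4\Delta$ and each set is tested at most $J+1\le N$ times. The limit imposed in Phase~2 could leave a close pair unconnected. The purpose of Phase~1 is to ensure that this limit is never reached.

\begin{lemma}[Correctness at one scale]\label{lem:graph}
At a good scale $r$, the final graph satisfies, for all users $u\ne w$,
\[
\rho(u,w)\le r\ \Longrightarrow\ d_H(u,w)\le K\ \Longrightarrow\ \rho(u,w)\le K(1+15\eta)\,r.
\]
\end{lemma}
\begin{proof}In Appendix~\ref{app:graph}.\end{proof}

\subsubsection{Combining the Scales}

The procedure is run independently at the scales $r_j=r_0(1+\eta)^{-j}$ for $0\le j\le M$, in which $M$ is the last index with $r_M\ge\zeta$. The next two lemmas show that neither privacy nor accuracy depends on $M$.

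\begin{lemma}[Privacy over all scales]\label{lem:scales}
Run a procedure of load $\Lambda$ at every scale. If $\rho$ and $\rho'$ are $c$-close at some user, then the probabilities of any joint transcript under $\rho$ and under $\rho'$ are within a factor $e^{\eps c}$.
\end{lemma}

Given signs $\chi_0,\dots,\chi_M\in\{-1,+1\}$, their \emph{peak} is the first index $j^*$ that maximizes $\chi_0+\dots+\chi_j$.

\begin{lemma}[Locating the right scale]\label{lem:peak}
Fix $z\in[\zeta,r_0]$ and $C\ge1$. Suppose that, at every good scale, $\chi_j=+1$ if $r_j\ge z$ and $\chi_j=-1$ if $Cr_j<z$. Then $z/C\le r_{j^*}<(1+\eta)z$ with probability at least $1-8\sqrt p$.
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:scales} and~\ref{lem:peak}]In Appendix~\ref{app:scales}.\end{proof}

\subsubsection{Estimating the Distances}

For a pair $\{u,w\}$, set $\chi_j=+1$ if $d_H(u,w)\le K$ in the graph of scale $r_j$, and $\chi_j=-1$ otherwise. The Relay Mechanism outputs $\hat d(u,w)=K(1+15\eta)\,r_{j^*}$.

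\begin{theorem}[Guarantees of the Relay Mechanism]\label{thm:main}
For every bounded pseudometric $d$ and every $k\ge1$, the group version of the Relay Mechanism is $\eps$-HDP and hides the weights. On every input, with probability at least $1-\delta$, all pairs $u\ne w$ satisfy
\[
d(x^u,x^w)\le\hat d(u,w)\le(2k-1)(1+\gamma)\bigl(d(x^u,x^w)+a_u(L)+a_w(L)+\zeta\bigr),
\]
in which
\[
L=O\!\left(\frac{g_k(N)\,\log N\,\log(N/(\gamma\delta))}{\gamma^2\eps}\right).
\]
The same holds for the pair version, with $4k-1$ in place of $2k-1$.
\end{theorem}
\begin{proof}In Appendix~\ref{app:main}.\end{proof}

The other users affect this bound only through their number. The following remarks show that the dependence on the two endpoints cannot be avoided, and that their error terms can be disclosed.

\begin{remark}[Blurring is necessary on every input]
Let $D$ be a product set. Consider any $\eps$-HDP mechanism that, on every input, underestimates the distance between $u$ and $w$ with probability at most $\delta$. Let $s=\ln(1/(2\delta))/(2\eps)$. For $y\in B_u(s)$ and $y'\in B_w(s)$, repeated use of \eqref{eq:hdp} gives $\Pr[\hat d(u,w)<d(y,y')]\le e^{2\eps s}\delta=1/2$. Hence $\hat d(u,w)\ge\Phi_{uw}(s,s)\ge\omega_u(s)/2$ with probability at least $1/2$.
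\end{remark}

\begin{remark}[Publishing the distortion]
The conclusion of \cite{AGK15} asks how recipients can assess a distortion that depends on private data. Let $\bar a_u$ be the expected $d$-diameter of $B_u(S)$, so that $a_u(L)\le\bar a_u\le2a_u(L)$. By \eqref{eq:incl} and \eqref{eq:shift} in the appendix, $\ln(\bar a_u+\zeta)$ changes by at most $c/L$ between $c$-neighbors. For an additional budget $\eps$, every user can publish this number with Laplace noise of scale $1/(\eps L)$. Since $\eps L\ge60\ell$, this reveals every $a_u(L)+\zeta$ within a constant factor, with probability at least $1-\delta$.
\end{remark}

\subsection{Optimality}
\label{sec:lower}

In this section, $D=[0,1]^n$ and all the users have the same privacy vector $v$, which the mechanism may treat as public. A mechanism releases distances with \emph{factor} $\alpha\ge1$ and \emph{additive error} $\beta$ if, for all profiles, with probability at least $2/3$,
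\[
d(x^u,x^w)-\beta\le\hat d(u,w)\le\alpha\,d(x^u,x^w)+\beta\qquad\text{for all }u\ne w.
\]

\begin{theorem}[Girth lower bound]\label{thm:lower}
For all $N$, $n$ and $k$, there is a pseudometric of unit sensitivity on $[0,1]^n$ such that, for all $v$, $\eps$ and $\alpha<2k+1$, every $\eps$-HDP mechanism with factor $\alpha$ has additive error
\[
\beta\ge\frac{2k+1-\alpha}{2(2k+1)}\;\nu_v\!\left(\frac{g_k(N)}{6\eps}\right).
\]
\end{theorem}
\begin{proof}In Appendix~\ref{app:lower}.\end{proof}

Let $\beta^*$ be the supremum, over the pseudometrics of unit sensitivity, of the best additive error of an $\eps$-HDP mechanism with factor $\alpha$.

\begin{corollary}[Optimal distortion]\label{cor:main}
Fix $k\ge1$ and $2k-1<\alpha<2k+1$. There are constants $c_1,c_2,N_0>0$, depending only on $\alpha$, such that for all $N\ge N_0$, all $n$, all $\eps\le1$ and every privacy vector $v$,
\[
c_1\,\nu_v\bigl(g_k(N)/\eps\bigr)\ \le\ \beta^*\ \le\ c_2\,(\log N)^2\,\nu_v\bigl(g_k(N)/\eps\bigr).
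\]
\end{corollary}
\begin{proof}In Appendix~\ref{app:lower}.\end{proof}

The upper bound is attained while hiding the weights, whereas the lower bound holds even if they are public. For fixed $k$, improving the rate $N^{1/k}/\eps$ by a power of $N$ at a factor below $2k+1$ would refute the girth conjecture.

\section{Semantic Clustering}
\label{sec:clustering}

We now consider the task that motivated \cite{AGK15}: publishing, for every user $u$, a list $\mathcal N(u)$ of $m$ other users who are close to her, with $1\le m\le N-1$. For small $m$, this is much cheaper than publishing all the distances.

\subsection{Finding the Nearest Neighbors}

At each scale $r$, we build a graph on the users, starting with no edge.
\begin{description}
\item[Phase 1.] Enumerate the pairs $\{u,w\}$. If both users have degree less than $m$, run $\Test(\{u,w\},2R)$, and add the edge $uw$ if it passes. Call a user \emph{needy} if her degree is less than $m$ at the end of this phase.
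\item[Phase 2.] Each needy user $u$ takes a turn, in which she enumerates the other users $w$ not adjacent to her. If $u$ has degree less than $m$ and $w$ has degree less than $3m$, run $\Test(\{u,w\},r)$, and add the edge $uw$ if it passes.
\end{description}
This procedure has load $\Lambda=3m$, and it tests each pair at most three times. For a user $u$, set $\chi_j=+1$ if her degree at scale $r_j$ is at least $m$, and $\chi_j=-1$ otherwise. Her list consists of $m$ of her neighbors at the peak scale $r_{j^*}$, completed in a fixed order if she has fewer.

\begin{theorem}[Private semantic clustering]\label{thm:nn}
For every bounded pseudometric $d$, this mechanism is $\eps$-HDP and hides the weights. On every input, with probability at least $1-\delta$, every user $u$ and every set $W$ of $m$ other users satisfy
\[
\max_{w\in\mathcal N(u)}d(x^u,x^w)\le2(1+\gamma)\max_{w\in W}\bigl(d(x^u,x^w)+a_u(L)+a_w(L)+\zeta\bigr),
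\]
in which $L=O\bigl(m\log(N/(\gamma\delta))/(\gamma^2\eps)\bigr)$.
\end{theorem}
\begin{proof}In Appendix~\ref{app:nn}.\end{proof}

In particular, $W$ may be chosen among the users with mild privacy requirements. A liberal user who has $m$ liberal users nearby keeps the same guarantee, however conservative the rest of the population is.

For the lower bounds, we return to the setting of Section~\ref{sec:lower}. Let $d_m(u)$ be the distance from $u$ to the $m$-th closest other user. A clustering mechanism has factor $\alpha$ and additive error $\beta$ if, for all profiles, with probability at least $2/3$, we have $d(x^u,x^w)\le\alpha\,d_m(u)+\beta$ for all $u$ and all $w\in\mathcal N(u)$.

\begin{theorem}[Threshold at the factor two]\label{thm:nnlower}
Let $m\le N/4$. For each of the following bounds, there is a pseudometric of unit sensitivity on $[0,1]^n$ on which every $\eps$-HDP clustering mechanism obeys it:
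\begin{align*}
\beta&\ge\frac{3-\alpha}{3}\;\nu_v\!\left(\frac1\eps\ln\left(\frac12\binom{N-1}{m}\right)\right)&&\text{if }\alpha<3,\\
\beta&\ge\frac{2-\alpha}{2}\;\nu_v\!\left(\frac{N}{12\eps}\right)&&\text{if }\alpha<2.
\end{align*}
The first bound holds even if only one user's list is published.
\end{theorem}
\begin{proof}In Appendix~\ref{app:lower}.\end{proof}

By Lemma~\ref{lem:nu}, for fixed $2<\alpha<3$, $m\le\sqrt N$ and $N$ large, the optimal additive error is therefore $\Theta(\nu_v(m\log N/\eps))$. In this range, all $N$ lists together cost only a constant factor more than one of them.

\subsection{Running in Polynomial Time}

The clustering mechanism and the pair version of the Relay Mechanism perform $O(N^2\log N)$ tests per scale. Each test involves only the secrets of two users, which suits a peer-to-peer system with secure two-party computation. However, the supremum in \eqref{eq:rho} may be hard to evaluate. Under unit sensitivity, it can be replaced by a shrinkage matrix in the sense of \cite{AGK15}, with diagonal entries in $\{0,1\}$.

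\begin{proposition}[Blurring by erasure]\label{prop:erase}
Suppose that $d$ has unit sensitivity and that $D$ is closed under setting coordinates to zero. Let $q_u=\nu_{v^u}(2L)$, and let $\bar x^u$ be $x^u$ with its $q_u$ lightest items set to zero, ties being broken by index. Replace \eqref{eq:rho} with
\[
\rho(u,w)=d(\bar x^u,\bar x^w)+q_u+q_w,
\]
and take $\zeta=1$ and $r_0=3n$. Then the mechanisms of Theorems~\ref{thm:main} and~\ref{thm:nn} are $\eps$-HDP and protect each weight with $\eps$-differential privacy. They satisfy the same accuracy bounds with $2q_u$ in place of $a_u(L)$.
\end{proposition}
\begin{proof}In Appendix~\ref{app:erase}.\end{proof}

There are then $O(\log(3n)/\gamma)$ scales. The clustering mechanism and the pair version thus run in polynomial time, with one evaluation of $d$ per pair of users.

\section{Related Work}
\label{sec:related}

Heterogeneous privacy requirements were studied by Alaggan, Gambs and Kermarrec \cite{AGK15} at the level of items, and by Jorgensen, Yu and Cormode \cite{JYC15} at the level of users. Later optimality results concern mainly mean estimation \cite{CMC23,DG26,CZ26}. Chaudhuri and Courtade \cite{CC25} showed why privacy demands must be protected when they are correlated with the data. These later works estimate aggregates of the population, whereas our output says something about each pair of individuals.

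Distances between private profiles have mostly been released through sketches, such as randomized Bloom filters \cite{AGK12} and noisy random projections \cite{KKMM13,Sta21}. Random projections need no interaction and reach a factor close to $1$, so they are preferable for Euclidean distances. Theorem~\ref{thm:lower} shows that no method gives such a guarantee for all metrics. Huang and Roth \cite{HR14} treat general metrics, but they release the average distance from a query point to the database.

Another line of research, started by Sealfon \cite{Sea16}, releases shortest-path distances in a public graph whose edge weights may change by $1$ in total. Ghazi, Kumar, Manurangsi and Nelson \cite{GKMN22} made the distance oracle of Thorup and Zwick \cite{TZ05} private in that model, obtaining the factor $2k-1$ with additive error $\widetilde O(N^{(k+1)/(2k+1)}/\eps)$. This is the closest earlier use of sparse distance structures that we know. In our model, one item may change all $N-1$ distances of a user, so a direct use of their bound loses a further factor of $N$. The Laplacian mechanism \cite{DMNS06}, with error $\widetilde O(N/\eps)$, does better than that.

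Finally, several of our ingredients have well-known ancestors. The privacy proof for group tests is the shifting argument of the sparse vector technique \cite{DNRRV09,LSL17}. Separate noisy thresholds for each participant appear in \cite{DLL23}, and charging only for successful queries, possibly per individual, is developed in \cite{KMS21,CL23}. Bounding a greedy construction through its girth is due to Alth\"ofer et al.\ \cite{ADDJS93}. The blurred metric is inspired by smooth sensitivity \cite{NRS07} and by sensitivity preprocessing \cite{CD20}. Theorem~\ref{thm:lower} combines the packing argument \cite{HT10} with the classical counting of subgraphs of a graph of large girth \cite{Mat96,TZ05}, and the first bound of Theorem~\ref{thm:nnlower} is the usual packing bound for selection. Our main technical contribution is the upper bound, in which group tests and relays turn an average cost into a cost for every user without losing the factor $2k-1$.

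\section{Conclusion}
\label{sec:conclusion}

We have shown that the cost of publishing all the distances between private profiles is governed by the density of graphs of large girth, for every privacy vector. The Relay Mechanism attains this cost up to a factor $O(\log^2N)$, hides the weights, and charges the privacy requirements of a user only to her own distances. For semantic clustering, we have located a threshold at the factor $2$ and determined the optimal error just above it.

These results have some limitations. For constant $k\ge2$, the group version enumerates $N^{\Theta(\Delta)}$ sets, which is not polynomial, and the polynomial-time version has the factor $4k-1$ instead of $2k-1$. The lower bounds hold for worst-case metrics on real-valued items, so particular metrics may allow better rates. Weights are hidden one at a time, as in \cite{AGK15}, and the overall privacy attitude of a user is not concealed. We have not optimized the constants or evaluated the mechanisms on data. It remains open whether the factor $2k-1$ can be reached in polynomial time, and what the optimal trade-off is under approximate differential privacy, to which our lower bounds do not apply.

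\appendix

\section{Proofs}

\subsection{Proof of Lemmas~\ref{lem:girth} and~\ref{lem:nu}}
\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:girth}]
Let $E$ be the edge set and write $g=g_k(N)$. If $N'\le N$, take $\lfloor N/N'\rfloor\ge N/(2N')$ disjoint copies of the graph and add isolated vertices. This shows that $|E|N/(2N')\le gN$, so $|E|\le2gN'$. If $N'>N$, a random set of $N$ vertices spans $|E|N(N-1)/(N'(N'-1))$ edges on average, and never more than $gN$. Hence $|E|/N'\le g(N'-1)/(N-1)\le3g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
Let $q=\nu_v(\lambda s)$. The $q$ lightest items weigh at most $\lambda s$, so the $\lfloor q/\lambda\rfloor$ lightest weigh at most $s$. Since $\nu_v(s)\ge1$, we get $q/\lambda<\nu_v(s)+1\le2\nu_v(s)$. Under unit sensitivity, it follows that $\omega_u(s)\le\nu_{v^u}(s)\le(1+2s/L)\,\nu_{v^u}(L)$ for all $s\ge0$. Taking the expectation at $s=S$ gives the second claim.
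\end{proof}

\subsection{Proof of Lemma~\ref{lem:blur}}
\label{app:blur}

\begin{proof}
The function $\Phi_{uw}$ is bounded and nondecreasing in each argument, so the expectation exists, and $\rho$ is symmetric. For a third user $z$, the profile $x^z$ belongs to every $B_z(s'')$. The triangle inequality through $x^z$ gives
\[
\Phi_{uw}(s,s')\le\Phi_{uz}(s,s'')+\Phi_{zw}(s'',s').
\]
Taking expectations shows that $\rho$ is a metric. The two bounds on $\rho$ follow from
\[
d(x^u,x^w)\le\Phi_{uw}(s,s')\le d(x^u,x^w)+\omega_u(s)+\omega_w(s').
\]

Now consider $c$-neighbors at $u$, and mark with a prime the objects of the second input. The pairs that do not contain $u$ are unaffected. For both types of neighbors, the weighted sum that defines $B_u$ changes by at most $c$ for every $y$. Therefore
\begin{equation}\label{eq:incl}
B'_u(s)\subseteq B_u(s+c)\qquad\text{and}\qquad B_u(s)\subseteq B'_u(s+c).
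\end{equation}
Moreover, for every nonnegative measurable function $\psi$,
\begin{equation}\label{eq:shift}
\E[\psi(S+c)]=\frac1L\int_c^\infty\psi(s)\,e^{-(s-c)/L}\,ds\le e^{c/L}\,\E[\psi(S)].
\end{equation}

Fix $w\ne u$. Write $\phi(s)=\E[\Phi_{uw}(s,S')]$, $\mu=\rho(u,w)-\zeta=\E[\phi(S)]$ and $\mu'=\rho'(u,w)-\zeta$. By \eqref{eq:incl}, $\mu'\le\E[\phi(S+c)]$. The triangle inequality through $x^u\in B_u(0)$ gives $0\le\phi(s)-\phi(0)\le\omega_u(s)$. Applying \eqref{eq:shift} to $\phi$ and then to $\phi-\phi(0)$, we obtain
\[
\mu'\le e^{c/L}\mu,\qquad
\mu'-\mu\le(e^{c/L}-1)(\mu-\phi(0))\le(e^{c/L}-1)\,a_u(L).
\]
For $y\in B_u(s)$, we also have $d(x^u,y)\le d(x^u,x^w)+d(y,x^w)\le2\Phi_{uw}(s,s')$, and so $\mu\ge a_u(L)/2$. The same three inequalities hold with the two inputs exchanged.

Let $a=\max(a_u(L),a'_u(L))$ and $A=\zeta+e^{-c/L}a/2$, which do not depend on $w$. One of $\mu,\mu'$ is at least $a/2$, so both are at least $e^{-c/L}a/2$. Thus $\rho(u,w)$ and $\rho'(u,w)$ are at least $A$. Finally, since $c/L\le1/4$,
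\[
|\mu-\mu'|\le(e^{c/L}-1)\,a\le2e^{c/L}(e^{c/L}-1)A\le3cA/L.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}
\label{app:test}

\begin{proof}
\emph{Privacy.} Fix a transcript. It determines the tests performed, and hence a finite list of noise variables. Consider the translation that
\begin{itemize}
\item decreases $\theta_u$ by $\tau$ and increases $\kappa_u$ by $2\tau$, and
\item increases $h_u$ by $2\tau$ in each passed test that contains $u$.
\end{itemize}
Suppose that a noise vector produces the transcript under $\rho$. We check that its translate produces it under $\rho'$. Only the inequalities \eqref{eq:test} that involve $u$ are affected. In a failed test, their right side decreases by $\tau$ and their left side decreases by at most $\tau$, so a violated inequality remains violated. In a passed test, their right side increases by $\tau$ and their left side increases by at most $\tau$, so the test still passes. Its output $Q^*$ is unchanged, because $h_u$ and $\kappa_u$ move by the same amount.

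The exponential variables are only increased, so they stay in their support. The translation preserves volume and multiplies the joint density by at least $\exp(-(3+2\Lambda)\tau/b)\ge\exp(-5\Lambda\tau/b)$. Exchanging $\rho$ and $\rho'$ gives the reverse inequality.

\emph{Accuracy.} Draw in advance $N$ independent vectors $(h_q)_{q\in Q}$ for every set $Q$ of at least two users, and use them in the successive tests of $Q$. Consider the event that
\begin{itemize}
\item $0\le\theta_u\le2\sigma$ and $\sigma\le\kappa_u\le3\sigma$ for all users $u$, and
\item in each of these vectors, fewer than half of the entries exceed $\sigma$.
\end{itemize}
The first condition fails with probability at most $2Ne^{-\ell}$. An entry exceeds $\sigma$ with probability $e^{-\ell}$, so a vector of length $s$ violates the second condition with probability at most $2^se^{-s\ell/2}$. As $2Ne^{-\ell/2}\le1/2$, the total failure probability is at most
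\[
2Ne^{-\ell}+N\sum_{s\ge2}\bigl(2Ne^{-\ell/2}\bigr)^s\le2Ne^{-\ell}+8N^3e^{-\ell}\le p.
\]
On this event, all the noise terms in \eqref{eq:test} are nonnegative, so a set of diameter at most $T$ passes. In a passed test, $Q^*$ contains all the members with $h_q\le\sigma$, who are more than half of $Q$. Every $q\in Q^*$ has $\theta_q+h_q\le5\sigma$. Hence distinct $q,q'\in Q^*$ satisfy $\rho_r(q,q')\le T+10\sigma$. Since $T+10\sigma\le2(1+15\eta)r<3r$, the truncation is inactive, and the same bound holds for $\rho(q,q')$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:graph}}
\label{app:graph}

Throughout this section, the scale is good.

\begin{lemma}[Each round halves the set of users]\label{lem:halve}
If $U_i$ is not empty, then $|U_{i+1}|<|U_i|/2$. Consequently, the sets $U_i\setminus U_{i+1}$ for $1\le i\le J$ cover all the users.
\end{lemma}
\begin{proof}
Let $N_i=|U_i|$, and consider the bipartite graph formed by $U_i$ and the relays of round $i$. Take a cycle in this graph and remove its most recent relay. What remains is a path between two members of the test that created this relay, and the path existed before the test. The test was not skipped, so the path has at least $K$ edges. Every cycle therefore has length at least $K+2$.

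In the group version, $K+2=2k+1$. Suppose that $N_i$ tests pass in the round. Then $U_i$ and the first $N_i$ relays form a graph on $2N_i\le2N$ vertices. It has more than $2\Delta N_i$ edges, since each relay has degree greater than $t/2=2\Delta$. This contradicts Lemma~\ref{lem:girth}. So fewer than $N_i$ tests pass, and their sizes add up to less than $4\Delta N_i$.

In the pair version, each relay has exactly two neighbors, and we view it as an edge between them. A cycle has length at least $4k+1$ and hence contains at least $2k+1$ relays. The resulting graph on $U_i$ is thus simple and has no cycle of length at most $2k$. By Lemma~\ref{lem:girth}, at most $\Delta N_i$ tests pass, and their sizes again add up to less than $4\Delta N_i$.

Each member of $U_{i+1}$ belongs to $8\Delta$ of these tests, so $|U_{i+1}|<N_i/2$. Since $2^J\ge N$, the set $U_{J+1}$ is empty.
\end{proof}

\begin{lemma}[The limit of Phase 2 is not reached]\label{lem:limit}
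No user belongs to $tJ$ passed tests of Phase~2.
\end{lemma}
\begin{proof}
If $K=1$, then $t\ge12g_1(N)=6(N-1)$, and the claim is trivial. Assume that $K\ge3$, and suppose that a user $u$ receives $tJ$ edges in Phase~2. By Lemma~\ref{lem:halve}, some set $U_i\setminus U_{i+1}$ contains $t$ of their other endpoints. Call this set of $t$ users $Q$.

Let $H_1$ be the graph at the end of Phase~1. We claim that $d_{H_1}(w,w')\ge K$ for all distinct $w,w'\in Q$. Indeed, suppose that the edge $uw$ was added before $uw'$. If $d_{H_1}(w,w')\le K-1$, then $d_H(u,w')\le K$ when the pair $\{u,w'\}$ was considered, and this pair would have been skipped.

Now consider the moment at which $Q$ was enumerated in round $i$. No member of $Q$ belonged to $8\Delta$ passed tests of the round, since $Q$ is disjoint from $U_{i+1}$. The graph was then a subgraph of $H_1$, so the members of $Q$ were pairwise at distance at least $K$. Hence $Q$ was tested. By Lemma~\ref{lem:test}, every $w\in Q$ has $\rho(u,w)\le r+10\sigma=R$. So $Q$ has $\rho$-diameter at most $2R$, and its test passed. Since $|Q^*|>t/2\ge1$, two members of $Q$ received a common relay. Their distance in $H_1$ is at most $2<K$, which contradicts the claim.
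\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Suppose that $\rho(u,w)\le r$. By Lemma~\ref{lem:limit}, Phase~2 skips this pair only if $d_H(u,w)\le K$. Otherwise the pair is tested, the test passes, and the edge $uw$ is added. This proves the first implication.

For the second one, note that relays are adjacent only to users. A shortest path between two users thus splits into edges of Phase~2 and segments of two edges through a relay. By Lemma~\ref{lem:test}, the endpoints of the former are at $\rho$-distance at most $R\le(1+15\eta)r$. The endpoints of the latter are at $\rho$-distance at most $2R+10\sigma=2(1+15\eta)r$. The triangle inequality concludes the proof.
\end{proof}

\subsection{Proof of Lemmas~\ref{lem:scales} and~\ref{lem:peak}}
\label{app:scales}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Let $A$ be as in the definition of close metrics. If $3r_j\le A$, the two truncated metrics at scale $r_j$ are equal, and so are the distributions of the transcript. At the other scales, Lemma~\ref{lem:test} applies with $\tau=3cA/L$ and $b=\eta r_j/\ell$. The scales are independent, so the logarithm of the ratio is at most
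\[
\frac{15\Lambda\ell cA}{\eta L}\sum_{j:\,r_j>A/3}\frac1{r_j}
\le\frac{15\Lambda\ell cA}{\eta L}\cdot\frac3A\cdot\frac{1+\eta}{\eta}
\le\frac{60\Lambda\ell c}{\eta^2L}=\eps c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Among the indices $0,\dots,M$, let $j_1$ be the last with $r_j\ge z$, and let $j_2\ge j_1$ be the last with $Cr_j\ge z$. Since $z\ge\zeta$, we have $r_{j_1}<(1+\eta)z$. It therefore suffices to show that $j_1\le j^*\le j_2$.

If $j^*=j_1-s$ with $s\ge1$, then $\chi_{j_1-s+1}+\dots+\chi_{j_1}\le0$. At least half of these $s$ signs are negative, and their scales are not good. If $j^*=j_2+s$, then $\chi_{j_2+1}+\dots+\chi_{j_2+s}\ge0$, and again at least half of these $s$ scales are not good. By independence, each such event has probability at most $2^sp^{s/2}$. The total is at most $2\sum_{s\ge1}(2\sqrt p)^s\le8\sqrt p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
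\label{app:main}

\begin{proof}
The output is a function of the joint transcript. By Lemmas~\ref{lem:blur} and~\ref{lem:scales}, it satisfies \eqref{eq:hdp} for both types of neighbors.

Fix a pair $\{u,w\}$. By Lemma~\ref{lem:graph}, its signs satisfy the hypothesis of Lemma~\ref{lem:peak} with $z=\rho(u,w)$ and $C=K(1+15\eta)$. With probability at least $1-8\sqrt p$, we therefore have
\[
\rho(u,w)\le\hat d(u,w)\le K(1+15\eta)(1+\eta)\,\rho(u,w)\le K(1+\gamma)\,\rho(u,w).
\]
The probability that this fails for some pair is at most $4N^2\sqrt p\le\delta$. Lemma~\ref{lem:blur} converts these bounds into the stated ones. The value of $L$ follows from \eqref{eq:params} with $\Lambda=12\Delta J=O(g_k(N)\log N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nn}}
\label{app:nn}

\begin{proof}
Privacy follows from Lemmas~\ref{lem:blur} and~\ref{lem:scales}, with $\Lambda=3m$. For accuracy, let $C=2(1+15\eta)$ and consider a good scale $r$. By Lemma~\ref{lem:test}, every edge joins two users at $\rho$-distance at most $Cr$.

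We first show that every user $w$ has degree at most $2m$. At most $m$ of her edges are created in Phase~1 or during her own turn, since each of them is added while her degree is less than $m$. Every other edge joins her to a needy user at $\rho$-distance at most $R$. Any two of these needy users are at distance at most $2R$, and both had degree less than $m$ throughout Phase~1. They were therefore tested and joined in Phase~1. So these users form a clique in the graph of Phase~1, in which their degrees are at most $m-1$, and there are at most $m$ of them.

Consequently, the limit $3m$ never causes a pair to be skipped. Fix a user $u$, and let $z$ be the $m$-th smallest of the values $\rho(u,w)$ for $w\ne u$. Suppose that $r\ge z$ and that the final degree of $u$ is less than $m$. Then $u$ is needy, and after her turn she is adjacent to all the users within $\rho$-distance $r$. There are at least $m$ of them, which is a contradiction. Conversely, if the degree of $u$ is at least $m$, then $z\le Cr$.

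Lemma~\ref{lem:peak} now gives $z/C\le r_{j^*}<(1+\eta)z$ with probability at least $1-8\sqrt p$. As $C(1+\eta)<3$, this interval contains at most $3/\eta$ scales, and all of them are good with probability at least $1-3p/\eta$. When both events occur, the scale $r_{j^*}$ is good. Moreover $\chi_{j^*}=+1$: for $j^*>0$ this follows from the definition of the peak, and for $j^*=0$ it follows from $r_0\ge z$. Hence every $w\in\mathcal N(u)$ is adjacent to $u$ at this scale, and
\[
d(x^u,x^w)\le\rho(u,w)\le C(1+\eta)z\le2(1+\gamma)z.
\]
For every set $W$ of $m$ other users, $z\le\max_{w\in W}\rho(u,w)$, and Lemma~\ref{lem:blur} gives the stated bound. The failure probability over all users is at most $N(8\sqrt p+3p/\eta)\le\delta$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:nnlower}, and of Corollary~\ref{cor:main}}
\label{app:lower}

\begin{lemma}[Packing of configurations]\label{lem:pack}
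Let $(Z,d_Z)$ be a finite metric space of diameter at most $P$. Let $\F$ be a family of at least two maps from the users to $Z$, which all agree outside a fixed set of $s$ users. There is a pseudometric $d$ of unit sensitivity on $[0,1]^n$ with the following property. Given $v$ and $\eps$, let
\[
\lambda=\frac1P\;\nu_v\!\left(\frac{\ln(|\F|/2)}{s\,\eps}\right).
\]
Then there are inputs $X_f$ for $f\in\F$, with all privacy vectors equal to $v$, in which $d(x^u,x^w)=\lambda\,d_Z(f(u),f(w))$. No $\eps$-HDP mechanism $\M$ admits pairwise disjoint events $E_f$ with $\Pr[\M(X_f)\in E_f]\ge2/3$ for all $f$.
\end{lemma}
\begin{proof}
Identify $Z$ with a finite subset of $[0,1]$. Let $\pi:[0,1]\to Z$ fix the points of $Z$ and send all other points to one point of $Z$. The pseudometric
\[
d(x,y)=\frac1P\sum_{i=1}^nd_Z(\pi(x_i),\pi(y_i))
\]
has unit sensitivity. Let $I$ be the set of the $P\lambda$ lightest items. In $X_f$, the profile of $u$ equals $f(u)$ on $I$ and $0$ elsewhere, which gives the stated distances.

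Any two of these inputs differ only in the items $I$ of $s$ users. The total weight of these items is at most $\ln(|\F|/2)/\eps$. Fix $f_0\in\F$ and apply \eqref{eq:hdp} one item at a time. If the events $E_f$ existed, we would get
\[
1\ge\sum_{f\in\F}\Pr[\M(X_{f_0})\in E_f]\ge|\F|\cdot\frac2{|\F|}\cdot\frac23>1.\qedhere
\]
\end{proof}

In each application below, $E_f$ is the set of outputs that are accurate for $X_f$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $g=g_k(N)$. An extremal graph on the users has $gN\ge3$ edges. It contains a bipartite subgraph $G$ whose edge set $E$ satisfies $|E|\ge gN/2$, and hence $|E|\ge2$. Every cycle of $G$ has length at least $2k+2$.

For each $F\subseteq E$, take a copy of the set of users with the metric $\min(d_F,2k+1)$, in which $d_F$ is the shortest-path distance in $F$. Let $Z$ be the union of these copies, points of different copies being at distance $P=2k+1$. The configuration $f_F$ sends each user to her point in the copy of $F$. We apply Lemma~\ref{lem:pack} with $s=N$. Since $\ln(|\F|/2)=(|E|-1)\ln2\ge gN/6$, we have $\lambda\ge\nu_v(g/(6\eps))/(2k+1)$.

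Two distinct subsets of $E$ differ in some edge $uw$. The users $u$ and $w$ are at distance $\lambda$ in one of the two inputs. They are at distance $(2k+1)\lambda$ in the other, since a shorter path would close a cycle of length at most $2k+1$ in $G$. If $\alpha\lambda+\beta<(2k+1)\lambda-\beta$, no output is accurate for both inputs, which contradicts Lemma~\ref{lem:pack}. Hence $\beta\ge(2k+1-\alpha)\lambda/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Choose $N_0$ such that $g=g_k(N)\ge6$ for $N\ge N_0$. By Lemma~\ref{lem:nu}, $\nu_v(g/\eps)\le12\,\nu_v(g/(6\eps))$, so Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:main} with $\delta=1/3$, $\zeta=1$ and $\gamma=\min(1,\alpha/(2k-1)-1)$. By Lemma~\ref{lem:nu}, the additive error is at most
\[
\alpha(6\nu_v(L)+1)\le14\,\alpha\,(\eps L/g)\,\nu_v(g/\eps),
\]
and $\eps L/g=O(\log^2N)$.
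\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nnlower}]
For the first bound, single out a user $u$. The space $Z$ has two sides: the $N-1$ other users, and the sets $W$ of $m$ such users. Distinct points on the same side are at distance $2$. A user $w$ and a set $W$ are at distance $1$ if $w\in W$, and $3$ otherwise. The side lengths of any triangle are $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$, so this is a metric. The configuration $f_W$ sends $u$ to $W$ and every other user to herself. We apply Lemma~\ref{lem:pack} with $s=1$ and $P=3$. If $\alpha\lambda+\beta<3\lambda$, the only accurate list for $u$ is $W$, and the events are disjoint. Hence $\beta\ge(3-\alpha)\lambda$.

For the second bound, call $2m$ of the users \emph{hubs}. An \emph{assignment} gives a set of $m$ hubs to each of the $N-2m\ge N/2$ other users. The space $Z$ consists of these other users, together with one copy of the hubs for each assignment. A user is at distance $1$ from the copy of a hub if the corresponding assignment gives her this hub. All other pairs of distinct points are at distance $2$, so $Z$ is a metric space. The configuration of an assignment sends the hubs to their copy and every other user to herself. We apply Lemma~\ref{lem:pack} with $s=2m$ and $P=2$. Here $|\F|=\binom{2m}{m}^{N-2m}\ge2^{mN/2}$, and so $\ln(|\F|/2)/s\ge N(\ln2)/8\ge N/12$. If $\alpha\lambda+\beta<2\lambda$, accurate lists determine the assignment, and the events are disjoint. Hence $\beta\ge(2-\alpha)\lambda$.
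\end{proof}

\subsection{Proof of Proposition~\ref{prop:erase}}
\label{app:erase}

\begin{proof}
The function $\rho$ is a metric whose values on distinct users lie in $[1,3n]$. Since $d(x^u,\bar x^u)\le q_u$, we have
\[
d(x^u,x^w)\le\rho(u,w)\le d(x^u,x^w)+2q_u+2q_w.
\]
The accuracy proofs use nothing else about $\rho$. By Lemma~\ref{lem:scales}, it remains to check that neighboring inputs give close metrics.

Suppose that an item of user $u$ with weight $c$ changes. If this item is erased, $\rho$ is unchanged. Otherwise, the $q_u+1$ lightest items weigh at most $c$ each, and more than $2L$ in total. As $q_u\ge1$, this gives $cq_u>L$. The distances from $u$ are at least $A=q_u$, and they change by at most $1\le cA/L$. So the two metrics are $c$-close at $u$.

Suppose now that one weight of $u$ changes. If $n\le2L$, all the items are erased in both inputs, and $\rho$ is unchanged. Otherwise, both values of $q_u$ are at least $A=\lfloor2L\rfloor$. They differ by at most $1$, because a set that is admissible for one privacy vector becomes admissible for the other when the modified item is removed. The two orderings of the items differ by the position of one item, so the two erased sets differ in at most $3$ items. The distances from $u$ therefore change by at most $4\le3A/L$. The two metrics are $1$-close at $u$, which gives the factor $e^{\eps}$.
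\end{proof}

\end{document}
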